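\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pool}{\operatorname{Pool}}
\newcommand{\eps}{\varepsilon}

\title{The Softmax Shift Takes Exactly $\lfloor n/2\rfloor+1$ Sums:\\
Tight Bounds for Overflow-Free Masked Attention Pooling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sadek and Yilmaz certify, over the reals, a masked attention pooling kernel
built from elementwise operations and sum reductions. Its exponentials can
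overflow. The usual repair subtracts the largest valid logit, and their
certificate does not cover the max reduction that finds it. We determine the
cost of a repair that uses only sums. We allow arithmetic, comparisons,
branching, square roots, logarithms, row indices, and exponentials on any
bounded window, and each sum may depend on all earlier ones. On $n$ rows,
approximating the largest valid logit to any fixed additive error takes
exactly $\lfloor n/2\rfloor+1$ sums. Pooling by any other method is also
expensive: for features in $[0,1]$ and error strictly between $1/(2q)$ and
$1/(2(q-1))$, the optimal number of sums is $(1-1/q)\,n/2+O(1)$. In
particular, a kernel with $k$ sums has no better worst-case error on $4k$
rows than a constant. Earlier dimension bounds for sum pooling treat one
round of continuous encoders. These bounds hold for any number of rounds and
for discontinuous kernels. They concern exact arithmetic on unbounded logits,
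which is the setting of the certificate.
\end{abstract}

\section{Introduction}

Attention pooling~\cite{ilse2018} averages the features of a bag with weights
proportional to $e^{s_i}$, where $s_i$ is the logit of row $i$. Sadek and
Yilmaz~\cite{sadek2026} prove in Lean that a masked version is unaffected by
padding and reordering. They transfer the proof to a JAX kernel, for all real
inputs of two shapes. In that kernel, rows interact only through sums: one for
the normalizer and one for each feature coordinate.

The certified kernel exponentiates the logits directly. A practical kernel
first subtracts a \emph{shift} $\hat s$, which has two jobs:
\begin{enumerate}
\item \textbf{Preventing overflow.} No valid logit may be far above $\hat s$.
\item \textbf{Keeping the normalizer.} Some valid logit must be near
$\hat s$, or every weight underflows.
\end{enumerate}
So $\hat s$ must be within a constant of the largest valid logit. The obvious
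sums fail. On the logits $(-2000,0)$, the mean leaves an exponent of $1000$,
and the upper bound $\sum_i|s_i|$ leaves no exponent above $-2000$. The
stabilized kernel of~\cite{sadek2026} uses a max reduction initialized at
$-\infty$, and for that reason is left uncertified.

Could some longer program, made of the same kinds of operation as the
certified kernel, be correct on all real logits without leaving the range of
the exponential? It can, but the number of sums must grow linearly with the
bag. The contributions are:
\begin{itemize}
\item A hiding theorem. After $k$ adaptive sums, the logits of $n-2k+1$ rows
can still be varied independently over an arbitrarily long interval, above all
the other logits, without changing any sum (Theorem~\ref{thm:hide}).
\item The exact cost of a shift, $\lfloor n/2\rfloor+1$ sums, for every $n$
and every positive error. The matching kernel disposes of two rows with each
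sum (Theorem~\ref{thm:shift}).
\item The cost of pooling itself as a function of the accuracy, to within
three sums, with no assumption that a shift is used (Theorem~\ref{thm:pool}).
\end{itemize}
A dimension count would suggest $n$ sums, and $n$ is correct for one round of
continuous encoders computing the exact maximum~\cite{wagstaff2019}. With
several rounds, a row can subtract its own contribution from a sum, learn
something about the other rows, and use it later. The upper bound exploits
this. The lower bound shows that it gains only a factor of two.

\section{Background}\label{sec:background}

\paragraph{Masked attention pooling.}
A bag has features $x_1,\dots,x_n\in\R^d$, logits $s\in\R^n$, and a mask
$m\in\{0,1\}^n$. Row $i$ is \emph{valid} if $m_i=1$. As
in~\cite{sadek2026},
\[
\Pool(x,s,m)=\frac{\sum_i m_ie^{s_i}x_i}{\sum_i m_ie^{s_i}},
\]
with value $0$ if no row is valid.

\paragraph{Definable sets.}
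A set is \emph{definable} if it is described by a first-order formula over
$\R$ using real constants, $+$, $\times$, $<$, and restricted analytic
functions. The latter are restrictions to a compact box of functions analytic
near that box. This is the structure $\R_{\mathrm{an}}$. A map is definable if
its graph is. We use three standard facts~\cite{dries1986,dm1996,dries1998}.
\begin{itemize}
\item[(D1)] A definable set with empty interior is nowhere dense. A definable
map on a cube is $C^1$ near every point outside a nowhere dense set.
\item[(D2)] If $S$ is a definable set of pairs $(p,v)$, a definable map
selects a point from each nonempty fibre $S_p=\{v:(p,v)\in S\}$.
\item[(D3)] If $h:(0,1)\to\R$ is definable, then either $h(\kappa)=0$ for all
small $\kappa$, or $h(\kappa)/\kappa^r$ has a finite nonzero limit as
$\kappa\to0$ for some rational $r$.
\end{itemize}
Cubes are closed and parallel to the axes, and $\|\cdot\|$ is the maximum
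norm.

\section{Overflow-free sum kernels}\label{sec:def}

A function $\R\to\R$ is \emph{windowed} if it is restricted analytic on some
interval $[-W,W]$ and constant on each of the two remaining half-lines. The
main example is
\[
\exp_W(u)=\begin{cases}0,&u<-W,\\ e^u,&|u|\le W,\\ e^W,&u>W.\end{cases}
\]

\begin{definition}[Sum kernel]\label{def:kernel}
A \emph{kernel} on $n$ rows is a finite straight-line program whose variables
are real scalars or columns of length $n$. Its inputs are the columns of $x$,
$s$, and $m$. It may use arbitrary constant scalars and constant columns. Each
instruction is one of the following.
\begin{itemize}
\item An elementwise operation, with scalars broadcast: $+$, $-$, $\times$,
$\div$, a comparison, \texttt{where}, a square root, a logarithm, or a windowed
function. Undefined values are set to $0$.
\item A \emph{sum}, which adds the entries of a column and returns a scalar.
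\end{itemize}
The output is a scalar. The \emph{cost} is the number $k$ of sums, and the
\emph{transcript} $y\in\R^k$ lists their results in order.
\end{definition}

The program and its windows may depend on $n$, and elementwise work is free.
A program that provably calls $\exp$ only on $[-W,W]$ is unchanged when $\exp$
is replaced by $\exp_W$, so the definition covers it. It also covers programs
that let small exponentials flush to zero. Apart from its unrestricted
exponential, the certified kernel of~\cite{sadek2026} has this form, with $d+1$
sums for its $d$ outputs.

Induction on the program gives the one structural property that we need. Every
scalar is a function of the sums computed so far. Entry $i$ of every column is
computed by elementwise operations from such scalars and from the data of row
$i$.

\begin{definition}[Error]
A kernel \emph{computes a shift with error $\Delta$} if its output is within
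$\Delta$ of $\max\{s_i:m_i=1\}$ on every bag with a valid row. It \emph{pools
with error $\eps$} if its output is within $\eps$ of $\Pool(x,s,m)$ for all
$x\in[0,1]^n$, $s\in\R^n$, and $m\in\{0,1\}^n$.
\end{definition}

We use the increasing bijection $\sigma:\R\to(0,1)$ given by
\[
\sigma(s)=\frac12\Bigl(1+\frac{s}{1+|s|}\Bigr),\qquad
\sigma^{-1}(p)=\frac{2p-1}{1-|2p-1|}.
\]

\begin{table}[t]
\centering
\small
\caption{Reductions needed to compute a shift with error $\Delta>0$ on $n$
rows.}
\label{tab:cost}
\begin{tabular}{@{}llc@{}}
\toprule
Primitive added to Definition~\ref{def:kernel} & Method & Reductions\\
\midrule
Max reduction & $\sigma^{-1}(\max_i m_i\sigma(s_i))$ & $1$\\
Unrestricted exponential &
$\beta^{-1}\log\sum_i m_ie^{\beta s_i}$, \ $\beta>(\log n)/\Delta$ & $1$\\
Unrestricted floor & digit packing & $\le2$\\
None & Theorem~\ref{thm:shift} & $\lfloor n/2\rfloor+1$\\
\bottomrule
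\end{tabular}
\end{table}

Table~\ref{tab:cost} shows three primitives that any lower bound must exclude.
For digit packing, one sum bounds the integers $\lfloor s_i/\Delta\rfloor$, and
a second writes them and the mask bits as the digits of one number. The first
row of the table is also a masked maximum with the finite initial value $0$.
Thus $-\infty$ is easy to remove from the stabilized kernel. The expensive
thing to remove is the max reduction.

\section{Theorems}\label{sec:theorems}

Both lower bounds come from the following statement, proved in
Section~\ref{sec:hide}.

\begin{theorem}[Hidden rows]\label{thm:hide}
Fix a kernel of cost $k$ with $1\le k\le n/2$. Fix the features, and let every
row be valid. There is a set $A$ of $n-2k+1$ rows with the following property.
For every $\Lambda>0$ there are a closed interval $I$ of length at least
$\Lambda$ and a vector $y\in\R^k$ such that every choice of
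$(s_i)_{i\in A}\in I^A$ extends to a bag with transcript $y$ in which
$s_j\le\min I$ for all $j\notin A$.
\end{theorem}

\begin{theorem}[Cost of a shift]\label{thm:shift}
For every $n\ge1$ and $\Delta>0$, the least cost of a kernel that computes a
shift with error $\Delta$ is $\lfloor n/2\rfloor+1$.
\end{theorem}

\begin{proof}
\emph{Lower bound.} A kernel of cost $0$ has constant output. If
$1\le k\le n/2$, apply Theorem~\ref{thm:hide} with $\Lambda>2\Delta$. The set
$A$ is nonempty. Put all its logits at the bottom of $I$, and then all at the
top. The two bags give the same output, but their maxima differ by more than
$2\Delta$.

\emph{Upper bound.} Let $\ell=\lfloor n/2\rfloor$, and name the rows
$b_0,\dots,b_\ell$ and $r_1,\dots,r_\ell$. If $n$ is even, $b_\ell$ is an
imaginary masked row, all of whose contributions will be zero. Put
$\eta=\Delta/3$. Rows $b_j$ and $r_j$ compute, respectively,
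\[
p_j=m_{b_j}\sigma(s_{b_j}),\qquad
g_j=\begin{cases}
s_{r_j}/\eta+2,&r_j\text{ valid and }s_{r_j}\ge0,\\
s_{r_j}/\eta-2,&r_j\text{ valid and }s_{r_j}<0,\\
0,&r_j\text{ masked}.
\end{cases}
\]
Let $M_j=\max(p_0,\dots,p_j)\in[0,1)$. The transcript will be
\[
y_j=g_j+p_j-M_{j-1}\quad(1\le j\le\ell),\qquad y_{\ell+1}=M_\ell .
\]
Each of these costs one sum. Indeed, $M_j=M_{j-1}+(p_j-M_{j-1})_+$, where
$v_+=\max(v,0)$, and therefore
\[
M_{j-1}=p_0+\sum_{1\le l<j}(y_l-g_l)_+ .
\]
Row $b_0$ knows $p_0$, and row $r_l$ knows $(y_l-g_l)_+$ once $y_l$ has been
computed.

For $j\le\ell$ we have $|y_j-g_j|<1$. So $r_j$ is valid exactly when
$|y_j|>1$, and in that case $|\eta y_j-s_{r_j}|<3\eta=\Delta$. Some $b_j$ is
valid exactly when $y_{\ell+1}>0$, and in that case $\sigma^{-1}(y_{\ell+1})$
is the largest valid logit among those rows. The kernel outputs the largest of
the estimates that exist. It also learns whether any row is valid.
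\end{proof}

A pooling kernel need not locate the largest logit, because it need not
distinguish rows with nearly equal features. The next theorem shows that this
is essentially its only saving.

\begin{theorem}[Cost of pooling]\label{thm:pool}
Let $n,q\ge2$ be integers and put $N=n-\lceil n/q\rceil$. For $\eps>0$, let
$k(n,\eps)$ be the least cost of a kernel that pools with error $\eps$.
\begin{enumerate}
\item[(a)] If $\eps<1/(2(q-1))$, then $k(n,\eps)\ge\lfloor N/2\rfloor+1$.
\item[(b)] If $\eps>1/(2q)$, then $k(n,\eps)\le\lfloor N/2\rfloor+4$.
\item[(c)] If $\eps<1/(2(n-1))$, then
$\lceil n/2\rceil\le k(n,\eps)\le\lfloor n/2\rfloor+3$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) A constant output has error at least $1/2>\eps$. Suppose that the cost $k$
satisfies $1\le k\le N/2$. Take features from $\{0,1/(q-1),\dots,1\}$, using
each value at most $\lceil n/q\rceil$ times. The set $A$ of
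Theorem~\ref{thm:hide} has more than $\lceil n/q\rceil$ rows, so it contains
rows $i,j$ with $|x_i-x_j|\ge1/(q-1)$. Put $s_i$ at the top of $I$ and the rest
of $A$ at the bottom. The pooled value is within $ne^{-\Lambda}$ of $x_i$.
Doing the same for $j$ gives the same transcript. Hence
$2\eps\ge1/(q-1)-2ne^{-\Lambda}$, which is false for large $\Lambda$.

(b) Partition $[0,1]$ into $q$ intervals of length $1/q$, and let
$\beta_i\in\{0,\dots,q-1\}$ number the interval containing $x_i$. The sum
$\sum_i q^{i-1}\beta_i$ determines every $\beta_i$. It has finitely many
possible values, so the kernel can use \texttt{where} to choose its later
columns by cases. Let $G$ be the set of rows in a most populated interval, and
let $\mu$ be its midpoint. Replace the features in $G$ by $\mu$. This changes
$\Pool$ by at most $1/(2q)$.

At most $N$ rows lie outside $G$. Apply Theorem~\ref{thm:shift} to them with
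$\Delta=1$, obtaining $\hat s$. If none of them is valid, put $\hat w_i=m_i$.
Otherwise put $\hat w_i=m_i\exp_W(s_i-\hat s)$, with $W\ge1$. Two more sums give
the $\hat w$-weighted average of the modified features, taken to be $0$ if all
weights vanish. The cost is at most $\lfloor N/2\rfloor+4$.

If no row outside $G$ is valid, this is exactly the pooled value of the
modified features. Otherwise compare with the true weights
$w_i=m_ie^{s_i-\hat s}$. Outside $G$ they are at most $e$, and one of them is
at least $1/e$. There are two cases.
\begin{itemize}
\item No valid row has $s_i-\hat s>W$. Then $\hat w$ is obtained from $w$ by
deleting at most a fraction $ne^{1-W}$ of the total weight, but not all of it.
The average moves by at most $ne^{1-W}$.
\item Some valid row has $s_i-\hat s>W$. It lies in $G$. Both $w$ and $\hat w$
give $G$ weight at least $e^W$ and its complement at most $ne$, so both
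averages are within $ne^{1-W}$ of $\mu$.
\end{itemize}
The total error is at most $1/(2q)+2ne^{1-W}$, which is below $\eps$ for large
$W$.

(c) The lower bound is (a) with $q=n$. For the upper bound, use the kernel of
(b) with $G=\varnothing$, omitting the first sum and computing the shift on all
$n$ rows. Its error is at most $ne^{1-W}$.
\end{proof}

\begin{corollary}[Bounded cost]\label{cor:bounded}
If $k\ge1$ and $n\ge4k$, no kernel of cost $k$ pools with error below $1/2$.
\end{corollary}

This is Theorem~\ref{thm:pool}(a) with $q=2$. The constant output $1/2$ attains
error $1/2$.

\section{From the kernel to the hidden rows}\label{sec:hide}

We prove Theorem~\ref{thm:hide} by answering the sums one at a time. The hidden
rows share an interval. Below it sit two disjoint teams of rows, and either
team alone can cancel any small movement of the hidden rows. Having two teams
lets us move one against the other without changing the earlier sums. We use
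that freedom to steer both away from the points where the next instruction
branches. We then show that one recruit restores a team's ability to cancel.

\paragraph{Families.}
Write $s_i=Ru_i$ with $u_i\in[0,1]$. The scale $R$ ranges over an infinite set
of positive integers, which we may replace by an infinite subset. All objects
below depend on $R$, and \emph{constant} means independent of $R$. Our aim is
to keep the shared interval of constant length in the variable $u$.

A family of sets indexed by $R$ is \emph{tame} if its members are fibres
$S_{p_R}$ of one definable set $S$. Nothing is assumed about the parameters
$p_R$. A family of maps is tame if its graphs are. Every family of points or
matrices of constant size is tame. So is anything defined from finitely many
tame families by a fixed first-order formula, and (D2) provides tame choices. A
family of maps is \emph{log-tame} if it is computed by a fixed straight-line
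program whose steps are tame maps or logarithms.

A real function $h$ is \emph{flat} on a set if it vanishes there identically,
or has constant sign there and satisfies $\sup|h|\le2\inf|h|$.

\begin{lemma}[Flat subcubes]\label{lem:flat}
Consider a log-tame family of vector-valued maps on cubes of constant positive
side. There are subcubes of constant positive side on which the family is tame,
each map is $C^1$, and each component is flat.
\end{lemma}

\begin{proof}
Rescale so that every cube is the unit cube $Q$. Suppose first that the family
is tame. It is then part of a definable family $(h_p)_{p\in P}$ of maps on $Q$.
We claim that for some $\kappa>0$, every $h_p$ has a subcube of side $\kappa$ on
which all its components $h_{p,j}$ are flat. If not, (D2) gives a definable
choice $p(\kappa)$ of a counterexample for each $\kappa\in(0,1)$. For rational
vectors $a,r$ and rational $\theta\in(0,1)$, consider the definable set of
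$v\in Q$ such that
\[
\bigl|h_{p(\kappa),j}(v)-a_j\kappa^{r_j}\bigr|\le\tfrac13|a_j|\kappa^{r_j}
\qquad\text{for all $j$ and all $\kappa\in(0,\theta)$}.
\]
By (D3), these countably many sets cover $Q$. By Baire's theorem and (D1), one
of them contains a cube, say of side $\kappa_0>0$. For
$\kappa<\min(\theta,\kappa_0)$, every component of $h_{p(\kappa)}$ is flat on
that cube. This contradicts the choice of $p(\kappa)$.

To obtain smoothness, add one more component: the indicator of the points that
lie on the boundary of $Q$ or near which the map is not $C^1$. This is tame. A
flat indicator is constant, and by (D1) this one cannot equal $1$ on a cube.

For a log-tame family, take the first logarithm in its program. Its argument
$h$ is tame, so we may pass to subcubes on which $h$ is flat. If $h\le0$ there,
the step returns $0$. Otherwise let $\lambda=\inf h>0$ and write
$\log h=\log\lambda+\log(h/\lambda)$. Here $h/\lambda\in[1,2]$, where the
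logarithm is restricted analytic. Treating $\lambda$ and $\log\lambda$ as two
separate parameters replaces the step by a tame one. Remove the other
logarithms in turn, and then apply the tame case.
\end{proof}

The lemma fails for the family $e^{Ru}$. This is where the window is needed.

\paragraph{Positions.}
Given $y\in\R^t$, let $\Phi_i(u)\in\R^t$ list the contributions of row $i$ to
the first $t$ sums, when its logit is $Ru$ and the results of earlier sums are
taken from $y$. If $\sum_i\Phi_i(u_i)=y$, then induction on the sums shows that
the actual transcript begins with $y$.

A \emph{position at time $t$} consists of a constant partition of the rows into
a nonempty set $A$ and teams $T_1,T_2$, a constant $\rho>0$, an interval
$U=[c-\rho,c+\rho]\subseteq[0,1]$, and vectors $y,a_1,a_2\in\R^t$, subject to
three conditions.
\begin{itemize}
\item[(P1)] For $i\in A$, the map $\Phi_i$ is tame and $C^1$ on $U$. We put
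\[
K=\operatorname{conv}\{\pm\Phi_i'(u):i\in A,\ u\in U\}.
\]
This set is compact, convex, and symmetric, and is tame by Carath\'eodory's
theorem.
\item[(P2)] For $\nu=1,2$ there is a tame map
$\alpha_\nu:\rho K\to[0,c-\rho]^{T_\nu}$ such that
\[
\sum_{j\in T_\nu}\Phi_j(\alpha_{\nu,j}(z))=a_\nu+z
\qquad\text{for all }z\in\rho K .
\]
\item[(P3)] $a_1+a_2+\sum_{i\in A}\Phi_i(c)=y$.
\end{itemize}
A \emph{final position} is the same, except that $\alpha_2$ is required only at
$z=0$.

\begin{lemma}[One more sum]\label{lem:step}
Suppose there is a position at time $t<k\le n/2$. If $|A|\ge3$, there is a
position at time $t+1$ with $|A|-2$ hidden rows. If $|A|\ge2$, there is a final
position at time $t+1$ with $|A|-1$ hidden rows.
\end{lemma}

\begin{proof}
We keep $y_1,\dots,y_t$. Let $\varphi_i(u)$ be the contribution of row $i$ to
sum $t+1$, and put $\Psi_i=(\Phi_i,\varphi_i)$. Each $\varphi_i$ is log-tame,
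and it does not depend on the value $y_{t+1}$ that we have yet to choose.

\emph{Step 1: coordinates.}
Pass to a set of scales on which $r=\dim\operatorname{span}K$ is constant.
Choose $r$ vectors of $K$ that span a parallelepiped of largest $r$-dimensional
volume. Let $L:\R^r\to\operatorname{span}K$ have these vectors as columns. By
Cramer's rule, $\|L^{-1}z\|\le1$ for all $z\in K$. Since $r\le n$, the map $L$
sends the cube $X=\{\xi:\|\xi\|\le\rho/n\}$ into $\rho K$. The case $r=0$ is
allowed. For $u\in U$ and $\xi\in X$, define
\[
\gamma_i(u)=L^{-1}\bigl(\Phi_i(u)-\Phi_i(c)\bigr)\quad(i\in A),\qquad
\gamma=\sum_{i\in A}\gamma_i,\qquad
f_\nu(\xi)=\sum_{j\in T_\nu}\varphi_j\bigl(\alpha_{\nu,j}(L\xi)\bigr).
\]
Then $\|\gamma_i'\|\le1$. The function $f_\nu$ is log-tame. It is the
contribution of team $\nu$ to the new sum when the team contributes
$a_\nu+L\xi$ to the old ones.

\emph{Step 2: avoiding the branch points.}
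A \emph{frame} is a tuple $(\xi_1,\xi_2,\tilde c,\delta)$, with $\delta>0$
constant, such that
\begin{equation}\label{eq:frame}
\xi_1+\xi_2+\gamma(\tilde c)=0,
\end{equation}
the cubes $X_\nu=\{\xi:\|\xi-\xi_\nu\|\le\delta\}$ lie in $X$, and
$J=[\tilde c-\delta,\tilde c+\delta]$ lies in $U$. The tuple $(0,0,c,\rho/n)$
is a frame.

A frame can be refined as follows. Fix $\nu$, and apply Lemma~\ref{lem:flat} to
a log-tame family on the cube with centre $(\xi_\nu,\tilde c)$ and half-side
$\delta/(4n)$. Take the resulting subcube as the new $X_\nu\times J$, and solve
\eqref{eq:frame} for the other team's centre. Since $\gamma$ is $n$-Lipschitz,
that centre moves by at most $(n+1)\delta/(4n)\le\delta/2$. So the result is a
frame, and the new sets $X_1,X_2,J$ lie inside the old ones.

Refine once for each $\nu$, using the map
$(\xi,u)\mapsto\bigl(f_\nu(\xi),(\varphi_i(u))_{i\in A}\bigr)$. Now $f_\nu$ is
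tame and $C^1$ on $X_\nu$, and $\varphi_i$ is tame and $C^1$ on $J$ for
$i\in A$. Refine once more for each $\nu$, so that all the functions
\[
D_{\nu,i}(\xi,u)=\varphi_i'(u)-\nabla f_\nu(\xi)\cdot\gamma_i'(u)
\qquad(i\in A)
\]
are flat on $X_\nu\times J$. Later refinements preserve all these properties.
The function $D_{\nu,i}$ is the rate at which the new sum changes when row $i$
moves and team $\nu$ holds the old sums fixed. Let $E_{\nu,i}$ be the maximum
of $|D_{\nu,i}|$ on $X_\nu\times J$ in the last frame.

\emph{Step 3: the recruits.}
Let $i_1$ maximize $E_{1,i}$ over $A$, and let $i_2$ maximize $E_{2,i}$ over
$A\setminus\{i_1\}$. Pass to a set of scales on which both are constant. Add
$i_\nu$ to team $\nu$, and put
\[
\tilde A=A\setminus\{i_1,i_2\},\qquad \tilde\rho=\delta/8,\qquad
\tilde U=[\tilde c-\tilde\rho,\tilde c+\tilde\rho].
\]
Condition (P1) holds, with
$\tilde K=\operatorname{conv}\{\pm\Psi_j'(u):j\in\tilde A,\ u\in\tilde U\}$.

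\emph{Step 4: one recruit is enough.}
Fix $\nu$, and write $i=i_\nu$ and $E=E_{\nu,i}$. Let
$(z,\tau)\in\tilde\rho\tilde K$, where $z\in\R^t$ and $\tau\in\R$. Then
$z\in\tilde\rho K$, so $\zeta=L^{-1}z$ satisfies $\|\zeta\|\le\tilde\rho$.
Moreover,
\begin{equation}\label{eq:thin}
|\tau-\nabla f_\nu(\xi)\cdot\zeta|\le\tilde\rho E
\qquad\text{for every }\xi\in X_\nu .
\end{equation}
To see this, note that the expression inside the absolute value is linear in
$(z,\tau)$. At a generator $\Psi_j'(u)$ of $\tilde K$ it equals
$D_{\nu,j}(\xi,u)$, and $E_{\nu,j}\le E$ by the choice of $i$.

Let $u_0=\tilde c-\delta/2$ and $J_0=[u_0-2\tilde\rho,u_0+2\tilde\rho]\subset J$.
Define
\[
\xi^0=\xi_\nu+\gamma_i(\tilde c)-\gamma_i(u_0),\qquad
b=f_\nu(\xi^0)+\varphi_i(u_0),\qquad
\tilde a_\nu=\bigl(a_\nu+L\xi_\nu+\Phi_i(\tilde c),\ b\bigr).
\]
These do not depend on $(z,\tau)$. We must make the enlarged team contribute
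$\tilde a_\nu+(z,\tau)$.

For $u\in J_0$, put the recruit at $u$ and the old members at
$\alpha_\nu(L\xi(u))$, where
\[
\xi(u)=\xi_\nu+\zeta+\gamma_i(\tilde c)-\gamma_i(u).
\]
Both $\xi^0$ and $\xi(u)$ lie in $X_\nu$, since their distance from $\xi_\nu$
is at most $\delta/8+3\delta/4$. All members lie in $[0,\tilde c-\tilde\rho]$,
because $u\le\tilde c-\delta/4$ and $c-\rho\le\tilde c-\delta$. For every
$u\in J_0$, the contribution to the first $t$ sums is
\[
a_\nu+L\xi(u)+\Phi_i(u)=a_\nu+L\xi_\nu+\Phi_i(\tilde c)+z,
\]
as required. The contribution to the new sum is
$H(u)=f_\nu(\xi(u))+\varphi_i(u)$. The mean value theorem and \eqref{eq:thin}
give
\[
|H(u_0)-(b+\tau)|=|f_\nu(\xi^0+\zeta)-f_\nu(\xi^0)-\tau|\le\tilde\rho E .
\]
If $E=0$, then $H(u_0)=b+\tau$. If $E>0$, flatness shows that
$H'(u)=D_{\nu,i}(\xi(u),u)$ has constant sign and absolute value at least
$E/2$. So $H(J_0)$ contains every number within $\tilde\rho E$ of $H(u_0)$. In
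both cases some $u\in J_0$ solves $H(u)=b+\tau$. This equation involves only
tame data, so (D2) selects a solution as a tame function of $(z,\tau)$. This
proves (P2).

\emph{Step 5: the answer.}
Define the new transcript by (P3), that is,
$\tilde y=\tilde a_1+\tilde a_2+\sum_{j\in\tilde A}\Psi_j(\tilde c)$. By
\eqref{eq:frame}, its first $t$ coordinates are
\[
a_1+a_2-L\gamma(\tilde c)+\sum_{j\in A}\Phi_j(\tilde c)
=a_1+a_2+\sum_{j\in A}\Phi_j(c)=y .
\]
So $\tilde y$ extends $y$, the maps $\Psi_j$ are the contributions associated
with $\tilde y$, and we have a position at time $t+1$.

For a final position, recruit only $i_1$ and put $\tilde A=A\setminus\{i_1\}$.
Leave team $2$ at $\alpha_2(L\xi_2)$, with
$\tilde a_2=(a_2+L\xi_2,\,f_2(\xi_2))$. Step 4 for $\nu=1$ and Step 5 are
unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hide}]
At time $0$ there is a position with empty teams and $U=[0,1]$. Apply the first
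part of Lemma~\ref{lem:step} $k-1$ times and the second part once. The size
conditions hold because $n\ge2k$. We obtain a final position at time $k$ with
$|A|=n-2k+1$.

Choose any $u_i\in[c-\rho/n,c+\rho/n]$ for $i\in A$. Integrating $\Phi_i'$
gives $\Phi_i(u_i)-\Phi_i(c)\in(\rho/n)K$, and hence
\[
z=\sum_{i\in A}\bigl(\Phi_i(u_i)-\Phi_i(c)\bigr)\in\rho K .
\]
Put team $1$ at $\alpha_1(-z)$ and team $2$ at $\alpha_2(0)$. By (P2) and (P3),
the contributions of all rows add up to $y$, so the transcript is $y$. The
teams' logits are at most $R(c-\rho)$. Take $I=[R(c-\rho/n),R(c+\rho/n)]$.
Since $\rho$ is constant, its length exceeds $\Lambda$ for large $R$.
\end{proof}

\section{Worked example}

The shapes certified in~\cite{sadek2026} have three and five rows. By
Theorem~\ref{thm:shift}, their shifts cost exactly two and three sums. For five
rows, take $\Delta=3$. Give $b_0,b_1,b_2$ the logits $0,3,1$, give $r_1$ the
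logit $-4$, and mask $r_2$. Then $p=(\frac12,\frac78,\frac34)$ and $g=(-6,0)$,
and the three columns to be summed are as follows.
\[
\begin{array}{c|ccccc|c}
 & b_0 & b_1 & b_2 & r_1 & r_2 & \text{sum}\\ \hline
y_1 & -1/2 & 7/8 & 0 & -6 & 0 & -45/8\\
y_2 & -1/2 & 0 & 3/4 & -3/8 & 0 & -1/8\\
y_3 & 1/2 & 0 & 0 & 3/8 & 0 & 7/8
\end{array}
\]
The first sum does two things. It announces the logit of $r_1$ to within $3$,
and it tells $r_1$ the exact difference $p_1-p_0=3/8$. The second sum shows
that $r_2$ is masked. The output is $\max(-45/8,\ \sigma^{-1}(7/8))=3$.

\section{Scope and limitations}

\paragraph{Real arithmetic.}
The lower bounds use unbounded logits, and the proof gives no explicit size for
a failing bag. They limit what a certificate over all real inputs can
establish. In a fixed floating-point format, bisection finds the maximum with
about one sum per bit. The kernel of Theorem~\ref{thm:shift} relies on exact
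cancellation. It shows that the lower bound is sharp and is not proposed for
floating-point use. The proofs here have not been formalized in Lean.

\paragraph{Operations.}
Rows must interact only through sums. Reading one entry of a column counts as a
sum, while sorting, shifting columns, and $n\times n$ broadcasts are excluded.
In the other direction, the proof treats scalars as parameters. The lower
bounds therefore still hold if scalars are computed from the transcript by
arbitrary functions, and if any definable elementwise operations are added.
Randomized kernels are not covered.

\paragraph{Row indices.}
The optimal kernels use the row index. Without it the lower bounds still apply,
and $2n$ sums suffice for a shift: compute the mean of the surviving valid
logits, discard the rows below it, and repeat $n$ times. Each round discards a
row unless all survivors are maximal. This idea comes from max-consensus
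protocols~\cite{molinari2018}. We do not determine the exact cost without
indices.

\section{Related work}

The closest lower bound is due to Wagstaff et al.~\cite{wagstaff2019}. They
show that the maximum of $n$ numbers cannot be written as a continuous function
of fewer than $n$ sums of shared continuous encodings. Their later
paper~\cite{wagstaff2022} treats approximation. Syed, Nambiar, and
Siegel~\cite{syed2026} treat vector inputs, index-dependent encoders, and
higher-order pooling. These two approximation bounds use the Borsuk--Ulam
theorem and specially constructed targets. All three papers concern one round
of pooling. Adaptivity can change such problems greatly: Krieg, Novak, and
Ullrich~\cite{krieg2024} recover a vector in $\R^n$ to any precision from
$\lceil\log_2n\rceil+1$ adaptive continuous measurements of unrestricted form.

Rosenbluth, Toenshoff, and Grohe~\cite{rosenbluth2023} allow several rounds.
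They prove that no fixed ReLU network with sum aggregation approximates the
maximum of unbounded features on graphs of all sizes. In their example all the
aggregated features are equal, so two sums and a division solve it. Our bounds
allow division and branching and give the cost at each size.

Some attention kernels avoid the running maximum by using a fixed or estimated
shift~\cite{hong2023,stashuk2026,achanta2026}, relying on typical logit ranges
or on recomputation. Corollary~\ref{cor:bounded} shows that, over the reals, no
estimate built from a bounded number of sums makes this approach correct on all
inputs.

Keeping the candidates for the maximum tied is a classical adversary strategy,
and Rabin~\cite{rabin1972} studies the maximum under analytic sign tests. A sum
differs from such a test because it returns a real number and lets every row
branch at once. Lemma~\ref{lem:flat} is a weak form of the subanalytic
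preparation theorem~\cite{lion1997}, and we claim no novelty for it. The two
teams resemble the two shares in additive secret sharing.

\section{Conclusion}

With a bounded exponential, the one max reduction in stabilized attention
pooling does the work of exactly $\lfloor n/2\rfloor+1$ sums. Accurate pooling
by any method in the same language needs $n/2+O(1)$ sums. A certificate for
overflow-free pooling on all real logits must therefore cover either a further
primitive or a number of sums that grows with the bag. The exact cost without
row indices, and explicit bounds on the failing logits, remain open.

\begin{thebibliography}{99}
\small

\bibitem{achanta2026}
S.~Achanta. FoldAttention: Declared-reference softmax for fast decode and
deterministic backward. arXiv:2609.33410, 2026.

\bibitem{dries1986}
L.~van den Dries. A generalization of the Tarski--Seidenberg theorem, and some
nondefinability results. \emph{Bull. Amer. Math. Soc.} 15:189--193, 1986.

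\bibitem{dries1998}
L.~van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge
University Press, 1998.

\bibitem{dm1996}
L.~van den Dries and C.~Miller. Geometric categories and o-minimal structures.
\emph{Duke Math. J.} 84:497--540, 1996.

\bibitem{hong2023}
K.~Hong et al. FlashDecoding++: Faster large language model inference on GPUs.
arXiv:2311.01282, 2023.

\bibitem{ilse2018}
M.~Ilse, J.~M. Tomczak, and M.~Welling. Attention-based deep multiple instance
learning. \emph{ICML}, 2018.

\bibitem{krieg2024}
D.~Krieg, E.~Novak, and M.~Ullrich. How many continuous measurements are needed
to learn a vector? arXiv:2412.06468, 2024.

\bibitem{lion1997}
J.-M. Lion and J.-P. Rolin. Th\'eor\`eme de pr\'eparation pour les fonctions
logarithmico-exponentielles. \emph{Ann. Inst. Fourier} 47:859--884, 1997.

\bibitem{molinari2018}
F.~Molinari, S.~Sta\'nczak, and J.~Raisch. Exploiting the superposition
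property of wireless communication for max-consensus problems in multi-agent
systems. arXiv:1805.06724, 2018.

\bibitem{rabin1972}
M.~O. Rabin. Proving simultaneous positivity of linear forms. \emph{J. Comput.
System Sci.} 6:639--650, 1972.

\bibitem{rosenbluth2023}
E.~Rosenbluth, J.~Toenshoff, and M.~Grohe. Some might say all you need is sum.
arXiv:2302.11603, 2023.

\bibitem{sadek2026}
Y.~K. Sadek and E.~Yilmaz. Masked attention pooling is invariant to padding and
permutation: A formal proof in Lean. arXiv:2610.17132, 2026.

\bibitem{stashuk2026}
O.~Stashuk, H.~Yu, and J.~Shah. Efficient FlashAttention on Blackwell via
fixed-shift softmax and persistent scheduling. arXiv:2610.02229, 2026.

\bibitem{syed2026}
A.~Syed, A.~Nambiar, and J.~W. Siegel. Embedding dimension lower bounds for
universality of Deep Sets and Janossy pooling. arXiv:2605.08377, 2026.

\bibitem{wagstaff2019}
E.~Wagstaff, F.~B. Fuchs, M.~Engelcke, I.~Posner, and M.~A. Osborne. On the
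limitations of representing functions on sets. \emph{ICML}, 2019.
arXiv:1901.09006.

\bibitem{wagstaff2022}
E.~Wagstaff, F.~B. Fuchs, M.~Engelcke, M.~A. Osborne, and I.~Posner. Universal
approximation of functions on sets. \emph{J. Mach. Learn. Res.} 23, 2022.
arXiv:2107.01959.

\end{thebibliography}

\end{document}
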